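# How Much Epistemic Uncertainty Is Due to Observation Noise? A Sharp Bound for the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior variance of a Gaussian Process with the Neural Tangent Kernel (NTK) is the sum of two terms, one of which is observation noise propagated through training. Calvo-Ordoñez, Palla and Ciosek [1] remark that their covariance estimator often works well without this term. We determine how large a share of the variance it can be. For ReLU networks of any depth with inputs on the $d$-dimensional sphere, its share of the average posterior variance is at most $1/(d+1)+o(1)$ for **every training set and every noise level**. The $o(1)$ vanishes with the average posterior variance, uniformly in $d$, and the constant $1/(d+1)$ is optimal. For inputs on a closed submanifold, the same constant applies with the intrinsic dimension. The proof uses a commutator identity in which the training data cancel.

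## 1 Introduction

Calvo-Ordoñez, Palla and Ciosek [1] estimate the posterior covariance of the NTK Gaussian Process (NTK-GP) by training two groups of networks. The first group fits eigenvectors of the kernel matrix. The second fits pure noise, and estimates how much the posterior mean varies when the label noise is resampled. They report that the second group can often be omitted. They bound the omitted term by the noise variance on the training set, and by a quarter of the prior variance elsewhere. Neither bound shrinks with more data, although the posterior variance does.

We ask what *fraction* of the posterior variance this term can be. The question matters beyond their estimator, because this fraction is also the rate at which epistemic uncertainty responds to cleaner labels. For inputs sampled from the test distribution, its limit can be read off known learning curves. However, uncertainty estimates are most needed under distribution shift or adaptive data collection, where inputs cluster and leave holes at many scales. The eigenvalues of the kernel alone then give no useful bound (Section 4).

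We show that, once the posterior variance is small, no arrangement of inputs makes the fraction appreciably larger than i.i.d. sampling does. To our knowledge, earlier comparisons of the two terms assume random or quasi-uniform inputs. We assume nothing about the number or placement of the inputs.

**Contributions.** We prove the bound $1/(d+1)+o(1)$ on spheres, with a remainder independent of the dimension, and on closed submanifolds. We show that the constant is optimal, and deduce a limit on the value of relabeling any dataset.

## 2 Preliminaries

**Gaussian Processes.** Let $k$ be a continuous kernel on a compact space $\mathcal X$, and let $\rho$ be a test distribution with full support. Take inputs $x_1,\dots,x_N$, possibly repeated, with kernel matrix $\mathbf K$ and noise variance $\sigma^2>0$. Write $\mathbf k(x)=(k(x,x_i))_i$ and $M(x)=\mathbf k(x)^\top(\mathbf K+\sigma^2I)^{-1}$. The posterior mean is $M(x)\mathbf y$, and the posterior covariance is $G(x,x')=k(x,x')-M(x)\mathbf k(x')$. We study

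$$T=\int G(x,x)\,d\rho(x),\qquad S=\int\sigma^2M(x)M(x)^\top d\rho(x).$$

Thus $T$ is the average epistemic uncertainty and $S$ is the average of the term omitted in [1]. We call $S/T$ the *noise share*. Differentiating the covariance gives

$$\frac ST=\frac{\partial\log T}{\partial\log\sigma^2}.\tag{1}$$

We also write $G$ for the integral operator on $L^2(\rho)$, so that $\|G\|\le\operatorname{tr}G=T$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Since $G(x,x_i)=\sigma^2M_i(x)$, the posterior covariance is the reproducing kernel for the norm

$$\|f\|_*^2=\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_if(x_i)^2.\tag{2}$$

Taking $f=G(x,\cdot)$ and integrating gives, for any orthonormal basis $(e_p)$ of $L^2(\rho)$,

$$T=B+S,\qquad B=\sum_p\|Ge_p\|_{\mathcal H}^2.\tag{3}$$

**Neural Tangent Kernel.** We consider infinitely wide, fully connected ReLU networks with unit-norm inputs and initialization scales $\sigma_w,\sigma_b>0$. Set $\kappa_1(t)=s_1(t)=\sigma_w^2t+\sigma_b^2$ and $\cos\theta_l=s_l(t)/s_l(1)$, and let

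$$s_{l+1}=\sigma_b^2+\frac{\sigma_w^2s_l(1)}{2\pi}\big(\sin\theta_l+(\pi-\theta_l)\cos\theta_l\big),\qquad \kappa_{l+1}=s_{l+1}+\frac{\sigma_w^2}{2\pi}(\pi-\theta_l)\,\kappa_l.$$

The NTK is $k(x,x')=\kappa(x\cdot x')$, where $\kappa=\kappa_l$ for some $l\ge2$ [2, 3]. The function $\kappa$ does not depend on the input dimension.

On $\mathbb S^d\subset\mathbb R^{d+1}$ with uniform $\rho$, let $\mathcal Y_\ell$ denote the spherical harmonics of degree $\ell$ and $\Pi_\ell$ the projection onto them. The kernel acts on $\mathcal Y_\ell$ by an eigenvalue $\mu_\ell>0$. We put $a_\ell=1/\mu_\ell$.

## 3 Method

We state the bounds in Section 3.1 and derive the inequality behind them in Section 3.2. The remaining proofs are in Appendix B, and earlier work is discussed in Appendix A.

### 3.1 Bounding the Noise Share

**Inputs on the Sphere.** Our main result covers all dimensions with a single constant.

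**Theorem 3.1.** *Let $\mathcal X=\mathbb S^d$ with uniform $\rho$. There is a constant $C$, depending only on $\kappa$, such that for every $d\ge1$, every training set and every $\sigma>0$,*

$$\frac ST\le\frac1{d+1}+C\varepsilon.\tag{4}$$

*Here $\varepsilon$ may be any of the following:*

- *(a) $\varepsilon=\log\log(1/T)/\log(1/T)$, if $T\le1/16$;*
- *(b) $\varepsilon=1/(\ell+1)$, if $\|G\|\le\mu_\ell$;*
- *(c) $\varepsilon=T^{1/4}+d^{-1/8}$.*

The condition in (b) says that no direction is more uncertain than a degree-$\ell$ harmonic was under the prior. For fixed $\ell$, polynomially many inputs in $d$ achieve this (Proposition 4.1). The theorem is therefore informative in high dimension too.

**Inputs on a Manifold.** When training and test inputs lie on a submanifold, the intrinsic dimension determines the constant.

**Theorem 3.2.** *Let $\mathcal X$ be a smooth compact submanifold of a unit sphere, without boundary and of dimension $d\ge1$. Let $\rho$ have a smooth positive density on $\mathcal X$. Then (4) holds for every training set in $\mathcal X$ and every $\sigma>0$, with $\varepsilon=\|G\|^{1/(d+1)}\le T^{1/(d+1)}$ and $C=C(\kappa,\mathcal X,\rho)$.*

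The same proof covers Matérn kernels of smoothness $\nu$ on closed manifolds, meaning the kernels of $(\tau-\Delta)^{-\nu-d/2}$ with $\tau>0$ and $d+2\nu\ge2$. It gives $S/T\le2\nu/(2\nu+d)+C\|G\|^{1/(2\nu+d)}$.

**Consequences.** Omitting the noise-trained networks in [1] raises the expected average variance estimate by exactly $S$, so (4) bounds the relative cost of that shortcut. The bound also limits what better labels can achieve.

**Corollary 3.3.** *In either theorem, suppose that each label is replaced by at most $n$ independent labels at the same input. The new average posterior variance is at least $n^{-1/(d+1)-C\varepsilon}\,T$, where $T$ and $\varepsilon$ refer to the original dataset.*

*Proof.* The variance is smallest when every input gets $n$ labels, which amounts to noise variance $\sigma^2/n$. Both $T$ and $\|G\|$ decrease as the noise decreases, so (4) remains valid with the original $\varepsilon$. Now integrate (1). ∎

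Thus, as $T\to0$, halving the uncertainty by relabeling takes at least $2^{d+1}-o(1)$ labels per input, wherever the inputs lie.

### 3.2 A Sum Rule for the Posterior Covariance

By (3), we need a lower bound on $B$. The key observation is that the data enter the posterior precision through a term that commutes with multiplication by functions.

Let $\mathcal X$ be a closed Riemannian $d$-manifold, and let $\rho$ have a smooth positive density. Let $(\phi_r)$ be the coordinates of an isometric embedding in Euclidean space, and put $D_rf=\langle\nabla\phi_r,\nabla f\rangle$. Then

$$\sum_rD_r\phi_r=d,\qquad\sum_r|D_rf|^2=|\nabla f|^2.$$

Let $L=\sum_rD_r^*D_r$ be the Laplacian on $L^2(\rho)$, with eigenpairs $(\lambda_p,e_p)$.

Suppose that $\mathcal H$ is the Sobolev space $H^{m/2}$ with an equivalent norm, where $m>d$ and $m\ge2$. For the NTK we will have $m=d+1$. Define the prior precision $A:H^{m/2}\to H^{-m/2}$ by $\langle Af,g\rangle=\langle f,g\rangle_{\mathcal H}$.

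**Proposition 3.4.** *Let $W=w(L)$, where $w$ is nondecreasing on the spectrum of $L$ and $w(\lambda)\asymp(1+\lambda)^{m/2-1}$. Suppose that the quadratic form*

$$Q(f)=\frac12\|(LW)^{1/2}f\|^2+\frac12\sum_r\|W^{-1/2}[A,\phi_r]f\|^2$$

*is bounded on $\mathcal H$. Then, for every training set and every $\sigma>0$,*

$$d\,T\le\sum_pQ(Ge_p).$$

*Proof.* By (2), $G$ extends to the inverse of $A+V:H^{m/2}\to H^{-m/2}$, where $Vf=\sigma^{-2}\sum_if(x_i)\delta_{x_i}$. Since $V$ commutes with $\phi_r$, we have $[\phi_r,G]=G[A,\phi_r]G$. Hence

$$D_r[\phi_r,G]=\big(D_rGW^{1/2}\big)\big(W^{-1/2}[A,\phi_r]G\big).\tag{5}$$

The matrix $G_{pq}=\langle e_p,Ge_q\rangle$ is symmetric, and $(\lambda_p-\lambda_q)(w(\lambda_p)-w(\lambda_q))\ge0$. Therefore

$$\sum_r\|D_rGW^{1/2}\|_{\rm HS}^2=\sum_{p,q}\lambda_pw(\lambda_q)G_{pq}^2\le\sum_{p,q}\lambda_pw(\lambda_p)G_{pq}^2=\|(LW)^{1/2}G\|_{\rm HS}^2.$$

Since $B<\infty$ and $Q$ is bounded, both factors in (5) are Hilbert–Schmidt. Their product is trace class, and

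$$\sum_r\operatorname{tr}\big(D_r[\phi_r,G]\big)\le\sum_pQ(Ge_p).$$

It remains to show that the left side equals $dT$. Let $I_\epsilon=(1+\epsilon L)^{-1}$ for $0<\epsilon\le1$. The operator $I_\epsilon D_r$ is bounded, so cyclicity of the trace gives

$$\operatorname{tr}\big(I_\epsilon D_r[\phi_r,G]\big)=\operatorname{tr}\big([I_\epsilon D_r,\phi_r]\,G\big),$$

where

$$[I_\epsilon D_r,\phi_r]=I_\epsilon\,(D_r\phi_r)+\big(\sqrt\epsilon\,I_\epsilon[\phi_r,L]\big)\big(\sqrt\epsilon\,I_\epsilon D_r\big).$$

Both $[\phi_r,L]$ and $D_r$ are first-order operators, so the last two factors are bounded uniformly in $\epsilon$. The last factor tends to zero on smooth functions, and hence strongly. Letting $\epsilon\to0$ gives $\operatorname{tr}(D_r[\phi_r,G])=\operatorname{tr}((D_r\phi_r)G)$. These traces sum to $dT$. ∎

The form $Q$ does not depend on the data. If we had $Q(f)\le(d+1)\|f\|_{\mathcal H}^2$, then (3) would give $S\le T/(d+1)$. On the sphere this holds up to a loss at low degrees.

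**Lemma 3.5.** *In the setting of Theorem 3.1, $W$ can be chosen so that*

$$Q(f)\le(d+1)\sum_\ell\Big(1+\frac C{\ell+1}\Big)a_\ell\|\Pi_\ell f\|^2,\qquad C=C(\kappa).$$

To control this loss uniformly in $d$, we show that a small posterior variance cannot concentrate on low degrees.

**Lemma 3.6.** *In the setting of Theorem 3.1, let $T_j=\operatorname{tr}(\Pi_jG)$. Then*

$$\sum_j\frac{T_j}{j+1}\le C\,T\,\big(T+d^{-1/2}\big)^{1/4},\qquad C=C(\kappa).$$

## 4 Examples

We first show that the bounds are tight, using the standard learning-curve calculation (Appendix C).

**Proposition 4.1.** *Draw the inputs independently from $\rho$ and let $\sigma^2=N\beta$. The following limits hold in probability.*

1. *In either theorem, let $N\to\infty$ and then $\beta\to0$. Then $T\to0$ and $S/T\to1/(d+1)$.*
2. *On the sphere, fix $\ell\ge1$, take $\beta=\mu_\ell$ and $N=d^{2\ell+1}$, and let $d\to\infty$. Then $\Pr(\|G\|\le\mu_\ell)\to1$, and $T$ and $S/T$ converge. As $\ell\to\infty$, their limits are $\Theta(\ell^{-1/2})$ and $(1+o(1))/(8\ell)$ respectively.*

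So the constant $1/(d+1)$ is optimal, and so is the order $1/\ell$ of the dimension-free remainder in Theorem 3.1(b). Three further examples show what the result depends on.

**Averaging Is Needed.** For distinct inputs, $\mathbf K$ is invertible. As $\sigma\to0$, both $G(x_i,x_i)$ and $\sigma^2\|M(x_i)\|^2$ are asymptotic to $\sigma^2$. The pointwise share at a training input therefore tends to one.

**Eigenvalues Are Not Enough.** Let $\xi_1,\xi_2,\dots$ be the NTK eigenvalues with multiplicity. Partition $\mathcal X$ into cells of mass $\xi_p/\kappa(1)$. The kernel equal to $\kappa(1)$ within cells and zero across cells has the same eigenvalues. Place one input in each of the first $N$ cells. Letting $N\to\infty$ and then $\sigma\to0$ gives $T\to0$ and $S/T\to1$.

**The Kink of the ReLU Matters.** A $C^\infty$ kernel satisfies $\sum_p\xi_p^s<\infty$ for every $s>0$. In the limit $N\to\infty$ of Proposition 4.1, equation (14) below gives $T\le\beta^{1-s}\sum_p\xi_p^s$ and $S=\beta\,\partial_\beta T$. Hence $\limsup_{\beta\to0}S/T=1$.

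## 5 Conclusions

For a ReLU NTK-GP with small average posterior variance, propagated observation noise makes up at most about $1/(d+1)$ of that variance, whatever the training inputs. The rest is the squared bias $B$, averaged over the prior. This gives a relative guarantee for the shortcut in [1] and limits the value of relabeling.

Our results concern infinite width, ReLU activations and manifolds without boundary, so they do not directly cover the finite softplus network in the experiment of [1]. We also leave open the best dimension-free remainder in terms of $T$. Our bounds place it between the orders $T^2$ and $\log\log(1/T)/\log(1/T)$.

## References

[1] S. Calvo-Ordoñez, K. Palla, K. Ciosek. Epistemic uncertainty and observation noise with the neural tangent kernel. arXiv:2409.03953, 2024.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

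[3] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[4] S. Calvo-Ordoñez et al. A Gaussian process view on observation noise and initialization in wide neural networks. AISTATS, 2026. arXiv:2502.01556.

[5] B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.

[6] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.

[7] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[8] D. Nychka. The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. Ann. Statist. 18, 1990.

[9] L. Le Gratiet, J. Garnier. Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 2021.

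[11] D. Sanz-Alonso. Non-asymptotic analysis of Matérn regression: the roles of target and kernel lengthscales. arXiv:2608.22553, 2026.

[12] M. Binois, J. Huang, R. Gramacy, M. Ludkovski. Replication or exploration? Sequential design for stochastic simulation experiments. arXiv:1710.03206.

[13] E. Harrell, J. Stubbe. Universal bounds and semiclassical estimates for eigenvalues of abstract Schrödinger operators. arXiv:0808.1133.

[14] E. Harrell, J. Stubbe. Trace identities for commutators, with applications to the distribution of eigenvalues. arXiv:0903.0563.

[15] J. Stubbe. Universal monotonicity of eigenvalue moments and sharp Lieb–Thirring inequalities. J. Eur. Math. Soc. 12, 2010.

[16] D. Azevedo, V. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. J. Approx. Theory 177, 2014.

[17] M. Shubin. *Pseudodifferential Operators and Spectral Theory*. Springer, 2001.

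[18] J. Nash. The imbedding problem for Riemannian manifolds. Ann. of Math. 63, 1956.

## A Related Work

**Neural Tangent Kernel.** The NTK and the linearization of wide networks are due to [2, 3]. Regularized training is linked to the noisy posterior mean in [1, 4], and [5] obtains posterior samples from modified ensembles. The Sobolev description of the ReLU kernel space is due to [6, 7]. Our Lemma B.1 adapts the singularity analysis of Chen and Xu [6].

**Bias and Variance.** The average posterior variance of splines has long been compared with their sampling error [8]. For i.i.d. inputs, learning curves are known in fixed dimension [9] and in high dimension [10]. Proposition 4.1 is an instance of that theory, and we claim no novelty for it. Sanz-Alonso [11] determines bias and variance for Matérn regression up to constants, on quasi-uniform designs. The choice between relabeling and new inputs is studied algorithmically in [12]. Our bounds have the exact leading constant and hold for all designs.

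**Sum Rules.** Commuting with coordinates to remove an arbitrary potential is the idea behind the Thomas–Reiche–Kuhn sum rule. Harrell and Stubbe [13, 14, 15] developed it into sharp trace inequalities and monotonicity theorems for Schrödinger operators, including on embedded manifolds. When $A$ is a shifted Laplacian, Proposition 3.4 is essentially their inequality applied to the resolvent. For Gaussian Processes that case requires $d=1$, whereas the NTK precision is nonlocal and has order $d+1$. Pairing the commutator with the gradient and then rearranging is what keeps the constant sharp at every order.

Lemma 3.6 is motivated by Macaulay's theorem on the growth of polynomial ideals. Its proof uses the standard $\mathfrak{sl}_2$ relation for creation and annihilation operators.

## B Proofs

Throughout, $m=d+1$. In B.1–B.4, the constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\kappa$.

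### B.1 The Kernel and Its Eigenvalues

**Lemma B.1.** *We have $\kappa(t)=\sum_kc_kt^k$ with all $c_k>0$. The function $\kappa$ is analytic on the closed unit disc except at $1$. Near $1$ it equals $\Theta(\sqrt{1-t})$, with $\Theta$ analytic and $\Theta'(0)<0$. For some $\gamma>0$,*

$$c_k=\gamma\,\frac{\Gamma(k-1/2)}{k!}\,\big(1+O(1/k)\big).$$

*Proof.* As functions of $\cos\theta$, the expressions $\pi-\theta$ and $\sin\theta+(\pi-\theta)\cos\theta$ are $\pi/2+\arcsin$ and one of its primitives. Both have nonnegative summable Taylor coefficients. The constant term and infinitely many others are positive. Since $\cos\theta_1$ is a strict convex combination of $t$ and $1$, all $c_k$ are positive.

Moreover, $\cos\theta_1$ maps the closed disc minus $\{1\}$ into the open disc. So does each $\cos\theta_l$, which is a nonconstant probability generating function of its predecessor. This gives analyticity away from $1$.

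Put $z=\sqrt{1-t}$. Suppose $1-\cos\theta_l$ is analytic in $z$, with leading term a positive multiple of $z^2$, as it is for $l=1$. Then $\theta_l=2\arcsin\sqrt{(1-\cos\theta_l)/2}$ is analytic in $z$, with positive derivative at $0$. Since $\sin\theta+(\pi-\theta)\cos\theta=\pi-\pi\theta^2/2+O(\theta^3)$, the supposition passes to $l+1$. The recursion then gives $\partial_z\kappa_l<0$ at $z=0$ for all $l\ge2$.

Finally, subtract from $\kappa$ its expansion through $z^7$. The remainder is $C^3$ on the unit circle, so its coefficients are $O(k^{-3})$. For nonintegral $\nu$, the $k$-th coefficient of $(1-t)^\nu$ is $\Gamma(k-\nu)/(k!\,\Gamma(-\nu))$. The claim follows with $\gamma=-\Theta'(0)/(2\sqrt\pi)$. ∎

Let $\zeta=\gamma\,2^{d-1/2}\Gamma(m/2)^2/\sqrt\pi$. We compare $\mu_\ell$ with the reference sequence

$$\bar\mu_\ell=\zeta\,\frac{|\Gamma(\ell-1/2)|}{\Gamma(\ell+d+1/2)}.$$

Its successive ratios satisfy

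$$b_\ell:=\frac{\bar\mu_\ell}{\bar\mu_{\ell+1}}=\frac{\ell+d+1/2}{|\ell-1/2|},\qquad\frac{\ell+2}{\ell+1}\le b_\ell\le2m+1.\tag{6}$$

**Lemma B.2.** *Let $h_\ell=(\ell+1)(\ell+m)$. Then $\bar\mu_0\asymp1$, and $|\log(\mu_\ell/\bar\mu_\ell)|\le Cm/h_\ell$ for all $\ell\ge0$.*

*Proof.* The Funk–Hecke formula gives [16]

$$\mu_\ell=\sum_{i\ge0}c_{\ell+2i}\,\frac{(\ell+2i)!\;\Gamma(m/2)}{2^{\ell+2i}\,i!\;\Gamma(\ell+i+m/2)}.\tag{7}$$

If $c_k$ is replaced by $\Gamma(k-\nu)/k!$, this sum becomes

$$\frac{\Gamma(\ell-\nu)\Gamma(\frac m2)}{2^\ell\,\Gamma(\ell+\frac m2)}\;{}_2F_1\Big(\tfrac{\ell-\nu}2,\tfrac{\ell-\nu+1}2;\ell+\tfrac m2;1\Big)=\frac{2^{d+\nu-1}\Gamma(\frac m2)\Gamma(\frac d2+\nu)}{\sqrt\pi}\,\frac{\Gamma(\ell-\nu)}{\Gamma(\ell+d+\nu)},$$

by Gauss's summation theorem and the duplication formula.

The weights in (7) are positive. Lemma B.1 and the case $\nu=1/2$ therefore give $\mu_\ell\asymp\bar\mu_\ell$ for $\ell\ge1$. For $k\ge2$, the error term in $c_k$ is at most $C\,\Gamma(k-3/2)/k!$. The case $\nu=3/2$ then gives

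$$\Big|\frac{\mu_\ell}{\bar\mu_\ell}-1\Big|\le\frac{Cm}{(\ell-3/2)(\ell+d+1/2)}\qquad(\ell\ge2).$$

For $\ell=0$ we have $c_0\le\mu_0\le\kappa(1)$, and the case $\nu=1/2$ gives $\bar\mu_0=2\sqrt\pi\gamma\int\sqrt{1-x\cdot x'}\,d\rho(x')$. This integral lies in $[1/\sqrt2,1]$. Since $m/h_\ell\ge1/3$ for $\ell\le1$, the lemma follows. ∎

### B.2 Proof of Lemma 3.5

Choose $W$ to act on $\mathcal Y_\ell$ by

$$w_\ell=\frac m\zeta\,\frac{\Gamma(\ell+d-1/2)}{\Gamma(\ell+1/2)}=\frac m{\bar\mu_\ell\,|\ell-1/2|\,(\ell+d-1/2)}.$$

This sequence is nondecreasing. For fixed $d$, it grows like $\ell^{m-2}$ and $a_\ell$ grows like $\ell^m$, as Section 3.2 requires.

Write $\approx$ for equality up to a factor $e^{O(1/(\ell+1))}$. Then $h_{\ell\pm1}\approx h_\ell$ and, by Lemma B.2, $w_\ell\approx ma_\ell/h_\ell$. The same lemma gives $a_{\ell+1}/a_\ell=b_\ell\,e^{O(m/h_\ell)}$. Therefore

$$\frac{|a_{\ell+1}-a_\ell|}{\sqrt{a_\ell a_{\ell+1}}}\le b_\ell^{1/2}-b_\ell^{-1/2}+\frac{Cm}{h_\ell}\,b_\ell^{1/2}\le\frac{m\,(1+C/(\ell+1))}{\sqrt{|\ell-1/2|(\ell+d+1/2)}}\approx\frac m{\sqrt{h_\ell}}.\tag{8}$$

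Let $f\in\mathcal Y_\ell$ have unit norm. Then $\phi_rf=f_r^++f_r^-$ with $f_r^\pm\in\mathcal Y_{\ell\pm1}$ and $\sum_r(\|f_r^+\|^2+\|f_r^-\|^2)=1$. The minus term is absent for $\ell=0$. We have

$$[A,\phi_r]f=\sum_\pm(a_{\ell\pm1}-a_\ell)f_r^\pm.$$

The eigenvalue of $L$ on $\mathcal Y_\ell$ is $\ell(\ell+d-1)\le h_\ell$. Using (8), we get

$$2Q(f)\le h_\ell w_\ell+\max_\pm\frac{(a_{\ell\pm1}-a_\ell)^2}{w_{\ell\pm1}}\le2m\,a_\ell\Big(1+\frac C{\ell+1}\Big).$$

The form $Q$ is invariant under $O(d+1)$, so by Schur's lemma the spaces $\mathcal Y_\ell$ are $Q$-orthogonal. This proves the bound for polynomials, and by density on $\mathcal H$. ∎

### B.3 Proof of Lemma 3.6

We show that the sequence $T_j$ cannot decay much faster than $j^{-1/2}$ over a long initial range. Since $j^{-1/2}$ is not summable, its first terms must be small compared with $T$.

Identify $\mathcal Y_j$ with the harmonic elements of $\mathcal P_j$, the homogeneous polynomials of degree $j$ on $\mathbb R^m$. Write multiplication by $\phi_r$ on the sphere as $u_r+u_r^*$, where $u_r$ raises the degree by one. On $\mathcal Y_{j+1}$ we have $u_r^*=\partial_r/(m+2j)$. Put $q_0=0$ and $q_{j+1}=(j+1)/(m+2j)$. Euler's identity, the relation $\sum_r\phi_r^2=1$ and harmonicity give, on $\mathcal Y_j$,

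$$\sum_ru_ru_r^*=q_j,\qquad\sum_ru_r^*u_r=1-q_j,\qquad\sum_ru_r^*u_r^*=0.\tag{9}$$

In particular, linear maps $F_r$ from $\mathcal Y_j$ to any Hilbert space satisfy

$$\Big\|\sum_rF_ru_r^*\Big\|_{\rm HS}^2\le q_{j+1}\sum_r\|F_r\|_{\rm HS}^2.\tag{10}$$

In one case we need a sharper bound. Write $\Phi(F)=\sum_ru_rFu_r^*$.

**Lemma B.3.** *For $j\ge1$ and every operator $F$ on $\mathcal Y_j$,*

$$\|\Phi(F)\|_{\rm HS}^2\le\frac1{m+2j}\Big(j\|F\|_{\rm HS}^2+\frac{(\operatorname{tr}F)^2}{\dim\mathcal P_j}\Big).$$

*Proof.* Give polynomials the Fischer inner product, in which $\partial_r$ is adjoint to multiplication by $\phi_r$. On each $\mathcal Y_k$ it is a multiple of the $L^2$ inner product, so rescaling embeds $\mathcal Y_k$ isometrically in $\mathcal P_k$. The map $u_r^*$ on $\mathcal Y_{j+1}$ then becomes $\partial_r/\sqrt{m+2j}$, the constant being fixed by (9). Extend $F$ by zero to $\mathcal P_j$. Then $\Phi(F)$ is a compression of $\mathcal R(F)/(m+2j)$, where $\mathcal R(F)=\sum_r\phi_rF\partial_r$.

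The relations $[\partial_r,\phi_s]=\delta_{rs}$ give

$$\mathcal R^*\mathcal R=\mathcal R\mathcal R^*+m+2j$$

for operators on $\mathcal P_j$. Both $\mathcal R$ and $\mathcal R^*$ send the identity to a multiple of the identity, so both preserve tracelessness. By induction from $j=0$, we get $\mathcal R^*\mathcal R\le j(m+j+1)$ on traceless operators. The identity has eigenvalue $(j+1)(m+j)=j(m+j+1)+m$. Thus

$$\|\mathcal R(F)\|_{\rm HS}^2\le j(m+j+1)\|F\|_{\rm HS}^2+m\,\frac{(\operatorname{tr}F)^2}{\dim\mathcal P_j}.$$

Dividing by $(m+2j)^2$ proves the claim. ∎

**Reduction.** Replacing every $\mu_\ell$ by $\bar\mu_\ell$ changes the norm (2) by a bounded factor. Since $\langle f,Gf\rangle=\sup_g(2\langle f,g\rangle-\|g\|_*^2)$, it also changes $T$ and each $T_j$ by a bounded factor. So we may assume $a_\ell=1/\bar\mu_\ell$, which is increasing.

Put $\delta=T+d^{-1/2}$. The lemma is trivial for $\delta>1$. Otherwise let $J=\lfloor\delta^{-1/2}\rfloor\le d^{1/4}$.

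For a map $F$ on $\mathcal Y_j$, let $\|F\|_*^2=\sum_e\|Fe\|_*^2$, summed over an orthonormal basis. Define $\|F\|_{\mathcal H}$ likewise. With $G^{kj}=\Pi_kG\Pi_j$, we have for either choice of eigenvalues

$$\sum_ka_k\|G^{kj}\|_{\rm HS}^2=\|G\Pi_j\|_{\mathcal H}^2\le\|G\Pi_j\|_*^2=T_j.\tag{11}$$

**One Step.** Let $1\le j\le2J$, and define $Z=\sum_r\phi_rG\Pi_ju_r^*$ on $\mathcal Y_{j+1}$. Using (9), the identity $\langle e,Ze\rangle=\langle Ge,Ze\rangle_*$ and Cauchy–Schwarz, we obtain

$$(1-q_j)\,T_j=\operatorname{tr}(\Pi_{j+1}Z)\le\sqrt{T_{j+1}}\;\|Z\|_*.\tag{12}$$

Split $Z=Z^++Z^-$ according to $\phi_r=u_r+u_r^*$. By (10) and $\sum_r\phi_r^2=1$, the data term of $\|Z\|_*^2$ is at most $q_{j+1}T_j$. By (10) and the monotonicity of $a_\ell$, we also have $\|Z^-\|_{\mathcal H}^2\le q_{j+1}T_j$. It remains to bound

$$\|Z^+\|_{\mathcal H}^2=\sum_ka_{k+1}\|\Phi(G^{kj})\|_{\rm HS}^2.$$

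Let $\alpha_j^2=j/(j-1/2)$. There are three kinds of terms.

- For $k<j$, (10) and (11) bound the term by $q_{j+1}a_j\|G^{jk}\|_{\rm HS}^2\le q_{j+1}T_k$.
- For $k>j$, we have $q_{j+1}b_k\le q_{j+1}b_{j+1}\le\frac{j+1}{j+1/2}\le\alpha_j^2$. By (10), the term is at most $\alpha_j^2a_k\|G^{kj}\|_{\rm HS}^2$.
- For $k=j$, we have $b_j\le(m+2j)/(j-1/2)$. By Lemma B.3, the term is at most
$$\alpha_j^2a_j\|G^{jj}\|_{\rm HS}^2+\frac{T_j^2}{(j-1/2)\,\bar\mu_j\dim\mathcal P_j}.$$

Keeping only the first term of the series (7) for $\bar\mu_j$ gives

$$\bar\mu_j\dim\mathcal P_j\ge\gamma\,\frac{\Gamma(j-1/2)}{j!}\prod_{i=0}^{j-1}\frac{m+i}{m+2i}\ge c\,j^{-3/2},$$

because the product is at least $e^{-j^2/m}\ge e^{-4}$. Summing the three kinds of terms and using (11), we find

$$\|Z^+\|_{\mathcal H}^2\le\alpha_j^2T_j+C\sqrt j\,T_j^2+q_{j+1}T.$$

Since $q_{j+1}\le2j/d$, it follows that $\|Z\|_*\le\alpha_j\sqrt{T_j}+C\sqrt j\,\delta\sqrt T$.

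Put $y_j=\sqrt{T_j/T}\le1$ and insert this bound in (12). We have $q_j\le\sqrt j\,\delta$, and $y^2/(\alpha y+e)\ge y/\alpha-e$ whenever $\alpha\ge1$ and $e>0$. Hence

$$y_{j+1}\ge\Big(1-\frac1{2j}\Big)^{1/2}y_j-C\sqrt j\,\delta\qquad(1\le j\le2J).\tag{13}$$

For $j=0$, (6) and (10) give $\|Z^+\|_{\mathcal H}^2\le q_1(2m+1)T_0\le3T_0$. So (12) yields $T_0\le CT_1$.

**Iteration.** Since $\sum_iy_i^2=1$, some $i\in(J,2J]$ has $y_i\le J^{-1/2}$. Iterating (13) from any $1\le j\le J$ up to $i$ gives

$$c\,(j/J)^{1/4}\,y_j\le J^{-1/2}+CJ^{3/2}\delta\le CJ^{-1/2}.$$

Thus $y_j^2\le C(jJ)^{-1/2}$ for $1\le j\le J$, and $y_0^2\le CJ^{-1/2}$. The indices $j>J$ contribute at most $1/J$ to $\sum_jy_j^2/(j+1)$. The whole sum is therefore at most $CJ^{-1/2}\le C\delta^{1/4}$. ∎

### B.4 Proof of Theorem 3.1

Let $B_k=a_k\|\Pi_kG\|_{\rm HS}^2$, so that $B=\sum_kB_k$, and put $R=\sum_kB_k/(k+1)$. Proposition 3.4 and Lemma 3.5 give $dT\le m(B+CR)$. By (3),

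$$S\le T/m+CR.$$

It suffices to show that $R\le C\varepsilon T$ in each case.

**(b)** The terms with $k\ge\ell$ sum to at most $T/(\ell+1)$. For $k<\ell$, equation (6) and Lemma B.2 give

$$B_k\le a_k\|G\|\,T_k\le\frac{\mu_\ell}{\mu_k}\,T_k\le C\,\frac{k+1}{\ell+1}\,T_k.$$

Dividing by $k+1$ and summing proves (b).

**(c)** We have $R=\sum_{k,j}a_k\|G^{kj}\|_{\rm HS}^2/(k+1)$. For $k\ge j$, replace $k+1$ by $j+1$. For $k<j$, use $a_k\le Ca_j$ and the symmetry of $G$. Applying (11) to both parts gives $R\le C\sum_jT_j/(j+1)$. Now apply Lemma 3.6.

**(a)** Let $\Lambda=\log(1/T)$. Since $R\le T$, we may assume that $\Lambda$ exceeds a large constant. By (6) and Lemma B.2, $\mu_\ell\ge c\,m^{-3\ell}$. As $\|G\|\le T$, part (b) applies with $\ell=\lfloor\log(c/T)/(3\log m)\rfloor$. It gives $R/T\le C(\log m)/\Lambda$, which suffices when $d\le\Lambda^8$. When $d>\Lambda^8$, part (c) gives $R/T\le C(e^{-\Lambda/4}+1/\Lambda)$. ∎

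### B.5 Proof of Theorem 3.2

Constants may now depend on $\mathcal X$ and $\rho$. Let $\Psi^s$ denote the pseudodifferential operators of order $s$ and type $(1,0)$. We use the following standard facts [17].

- Operators in $\Psi^s$ map $H^t$ to $H^{t-s}$, and principal symbols multiply.
- An injective self-adjoint elliptic operator in $\Psi^s$ has an inverse in $\Psi^{-s}$.
- The operator $(1+L)^{s/2}$ lies in $\Psi^s$, with principal symbol $|\xi|^s$.
- If $P\in\Psi^s$ has principal symbol $p$, then $[P,\phi]\in\Psi^{s-1}$ has principal symbol $-i\,\partial_\xi p\cdot d\phi$.

**The Prior.** Let $K$ be the integral operator of $k$ on $L^2(\rho)$. Its kernel is smooth off the diagonal. Write nearby points in a chart as $u$ and $u+h$, and let $|h|_u$ be the length in the induced metric. Then $1-x\cdot x'$ is a smooth function equal to $|h|_u^2/2+O(|h|^3)$. Lemma B.1 gives

$$k=\Theta(0)+\frac{\Theta'(0)}{\sqrt2}\,|h|_u+b(u,h),\qquad|\partial_u^\beta\partial_h^\alpha b|\le C_{\alpha\beta}|h|^{2-|\alpha|}.$$

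Multiplying by the density of $\rho$ preserves this form, up to a smooth term and a positive factor in the middle term.

Away from the origin, the Fourier transform of $|h|$ is a negative multiple of $|\xi|^{-d-1}$. After a cutoff, the Fourier transform of $b$ in $h$ is a symbol of order $-d-2$. To see this, split the integral at $|h|=1/|\xi|$ and integrate by parts outside. Hence $K\in\Psi^{-m}$, with principal symbol $|\xi|_g^{-m}$ for a metric $g$ conformal to the induced one. We use $g$ in Section 3.2. A smooth isometric embedding exists by Nash's theorem [18].

We have $\langle f,Kf\rangle=\sum_kc_k\|\int f(x)\,x^{\otimes k}d\rho\|^2$. Since all $c_k>0$ and polynomials are dense, $K$ is injective. The operator $(1+L)^{m/4}K(1+L)^{m/4}$ is positive, is injective by elliptic regularity, and differs from the identity by a compact operator. It is therefore bounded below. Thus $\mathcal H=H^{m/2}$, and $A=K^{-1}\in\Psi^m$ has principal symbol $|\xi|_g^m$.

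**The Form $Q$.** Take $W=m(1+L)^{m/2-1}$. The commutator $[A,\phi_r]$ has principal symbol $-im|\xi|_g^{m-2}\langle\xi,d\phi_r\rangle_g$, and $\sum_r\langle\xi,d\phi_r\rangle_g^2=|\xi|_g^2$. So $Q$ is the form of an operator with principal symbol

$$\frac12\Big(m|\xi|_g^m+\frac{m^2|\xi|_g^{2m-2}}{m|\xi|_g^{m-2}}\Big)=m|\xi|_g^m.$$

This operator differs from $mA$ by an element of $\Psi^{m-1}$, so

$$Q(f)\le m\|f\|_{\mathcal H}^2+C\|f\|_{H^{(m-1)/2}}^2.$$

Proposition 3.4 and Hölder's inequality now give

$$dT\le mB+CB^{1-1/m}\big(\operatorname{tr}G^2\big)^{1/m}\le mB+C\|G\|^{1/m}T.$$

By (3), $S/T\le1-d/m+C\|G\|^{1/m}$. For a Matérn kernel, $K$ is injective and has a principal symbol of the required form with $m=d+2\nu$, so the same argument applies. ∎

## C Details of the Examples

*Proof of Proposition 4.1.* Let $k_x=k(x,\cdot)$, and define the following operators on $\mathcal H$:

$$\Sigma=\int k_x\otimes k_x\,d\rho,\qquad\hat\Sigma=\frac1N\sum_ik_{x_i}\otimes k_{x_i},\qquad P=(I+\hat\Sigma/\beta)^{-1}.$$

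By (2), $G(x,\cdot)=Pk_x$. Hence $T=\operatorname{tr}(P\Sigma)$ and $B=\operatorname{tr}(P^2\Sigma)$.

Let $\eta=\|\hat\Sigma-\Sigma\|_{\rm HS}$. By independence, $\mathbb E\eta^2\le\kappa(1)^2/N$. Replacing $\hat\Sigma$ by $\Sigma$ changes $P$ by at most $\eta/\beta$ in norm. Therefore

$$T=\sum_p\frac{\beta\xi_p}{\xi_p+\beta}+O(\eta/\beta),\qquad S=\sum_p\frac{\beta\xi_p^2}{(\xi_p+\beta)^2}+O(\eta/\beta),\tag{14}$$

where $\xi_p$ are the eigenvalues of $K$. If $\eta\le\beta$, then $\|f\|^2\le\beta\|f\|_*^2$ for all $f\in\mathcal H$, so $\|G\|\le\beta$.

For the first claim, B.5 and Weyl's law for $L$ give $\xi_p\sim c\,p^{-m/d}$. Let $N\to\infty$ and then $\beta\to0$. Dominated convergence gives $T\to0$, and comparison with integrals gives

$$\frac ST\to\frac{\int_0^\infty(1+s^{m/d})^{-2}\,ds}{\int_0^\infty(1+s^{m/d})^{-1}\,ds}=1-\frac dm=\frac1{d+1}.$$

For the second claim, $\dim\mathcal Y_k\sim d^k/k!$ as $d\to\infty$. The first term of (7) then gives $\liminf_d\mu_k\dim\mathcal Y_k\ge c_k$. The sequences $(\mu_k\dim\mathcal Y_k)_k$ and $(c_k)_k$ both sum to $\kappa(1)$, so the former converges to the latter in $\ell^1$. In particular, $\mu_k$ has order $d^{-k}$ for fixed $k$, and $\eta/\beta\to0$ in probability. By (14),

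$$T\to\frac{c_\ell}2+\sum_{k>\ell}c_k,\qquad S\to\frac{c_\ell}4.$$

Since $c_k\sim\gamma k^{-3/2}$, the first limit is asymptotic to $2\gamma\ell^{-1/2}$ and the ratio to $1/(8\ell)$. ∎
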